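\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,proof,enumerate}

\newcommand{\g}{\mathsf{G}}
\newcommand{\h}{\mathsf{H}}
\newcommand{\x}{\mathsf{X}}
\newcommand{\f}{\mathsf{F}}
\newcommand{\p}{\mathsf{P}}
\newcommand{\non}{{\sim}}
\newcommand{\kl}{\mathit{Kl}}
\newcommand{\nd}{\mathcal{N}}
\newcommand{\ndx}{\mathcal{N}^{\mathsf{X}}}
\newcommand{\Lin}{\mathit{Lin}}
\newcommand{\Suc}{\mathit{Succ}}
\newcommand{\Tree}{\mathit{Tree}}
\newcommand{\ufa}{\mathit{uf}1}
\newcommand{\ufb}{\mathit{uf}2}
\newcommand{\mon}{\mathit{mon}}
\newcommand{\raa}{\mathit{RAA}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{How Deeply Must Universal Falsum Be Nested\\ in Labeled Natural Deduction for Tense Logics?}
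\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Labeled natural deduction systems for tense logics with first-order relational axioms give up the separation between labeled and relational reasoning: a universal falsum passes contradictions between the two. We measure this loss by the depth of a derivation, the largest number of passages from labeled to relational falsum along a branch. For the operators $\g$ and $\h$ over linear time, depth $1$ suffices for every derivable labeled formula, whichever first-order axioms are added. With the next operator, over linear time with immediate successors, depth $2$ always suffices, and for some axiom depth $1$ does not. Over trees, there is a single axiom for which every increase in depth yields new theorems. We also show that normal form is incompatible with bounded depth: the basic linear tense logic $\kl$ has theorems of size $O(n)$ all of whose normal proofs have depth at least $n$.
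\end{abstract}

\section{Introduction}

Labeling is a general method for obtaining Gentzen-style systems for non-classical logics~\cite{Gab,Sim,Vig}. A labeled natural deduction (ND) system handles two kinds of formulas. A \emph{labeled formula (lwff)} $x:A$ says that $A$ is true at the world $x$, and a \emph{relational formula (rwff)}, such as $x<y$, describes the frame. When the frame conditions are Horn, the two kinds of reasoning can be kept apart, so that no lwff occurs in the derivation of an rwff. The modular metatheory of~\cite{BMV,Vig} rests on this \emph{separation}.

Linearity of time is not a Horn condition. Vigan\`o and Volpe~\cite{VV} therefore present the basic linear tense logic $\kl$ and its extensions by means of first-order relational axioms. To obtain completeness they use a \emph{universal falsum}, that is, two rules that connect the labeled falsum $\bot$ with the relational falsum $\emptyset$:
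\[
\infer[\ufa]{\emptyset}{x:\bot}\qquad\qquad \infer[\ufb\,.]{x:\bot}{\emptyset}
\]
It is $\ufa$ that destroys separation. As far as we know, only the two extreme regimes have been studied: separated systems with first-order axioms can be incomplete~\cite{BMV,Vig}, and systems with unrestricted universal falsum are complete~\cite{Vig,VV}.

In this paper, we determine how much separation can be recovered. The \emph{depth} of a derivation is the largest number of applications of $\ufa$ on one of its branches. Depth $0$ is separation. A derivation of an lwff with depth $1$ has three layers: labeled reasoning at the bottom, relational reasoning above it, and separated derivations on top. In general, the depth counts the rounds of a dialogue between the two sub-systems, each of which introduces new worlds in response to those introduced by the other. One might thus expect the required depth to grow with the quantifier alternation of the axioms, or with the nesting of operators in the theorem. Whether it does turns out to depend on the flow of time and on whether derivations must be normal.

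We fix the logics in Section~\ref{sec:logic}, and then prove the following.
\begin{itemize}
\item For $\g$ and $\h$ over linear time, depth $1$ is complete for lwffs, under \emph{every} set of first-order axioms and every set of assumptions (Section~\ref{sec:system}).
\item This improvement cannot be combined with the normalization theorem of~\cite{VV}. Already in the system for $\kl$, normal proofs of certain theorems of size $O(n)$ need depth $n$ (Section~\ref{sec:normal}).
\item With the next operator $\x$, over linear time with immediate successors, the best bound that holds for all sets of axioms is exactly $2$ (Section~\ref{sec:next}).
\item Over trees there is no bound, even for $\g$ and $\h$ alone and for arbitrary proofs. For one fixed axiom, depth $k+1$ proves more theorems than depth $k$, for every $k$ (Section~\ref{sec:trees}).
\end{itemize}
Section~\ref{sec:conclusions} discusses related work and open questions. The proofs that are only sketched in the body are given in full in the appendix.

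\section{Tense logics with relational axioms}\label{sec:logic}

\subsection{Syntax}

\begin{definition}
\emph{Formulas} $A$ and \emph{rwffs} $\rho$ are given by
\[
A ::= p \mid \bot \mid A\supset A \mid \g A \mid \h A\,, \qquad\qquad
\rho ::= x<y \mid x=y \mid \emptyset \mid \rho\sqsupset\rho \mid \forall x.\,\rho\,,
\]
where $p$ is a propositional variable and $x,y$ are labels. Where this is stated, we also allow formulas $\x A$. An \emph{lwff} has the form $x:A$.
\end{definition}

Labels are variables, and there are no function symbols. We abbreviate $\non A\equiv A\supset\bot$, $\top\equiv\non\bot$, $A\wedge B\equiv\non(A\supset\non B)$, $\f A\equiv\non\g\non A$ and $\p A\equiv\non\h\non A$. In rwffs, $\neg$, $\sqcap$ and $\exists$ are defined in the same manner, and the disjunction $\rho\sqcup\rho'\equiv\neg\rho\sqsupset\rho'$ associates to the right. We write $x\lhd y$ for $x<y\sqcap\neg\exists u.\,(x<u\sqcap u<y)$. Each operator $\Box\in\{\g,\h,\x\}$ has an accessibility formula $R_\Box$:
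\[
R_\g(x,y)\equiv x<y\,,\qquad R_\h(x,y)\equiv y<x\,,\qquad R_\x(x,y)\equiv x\lhd y\,.
\]

\subsection{Semantics}

A \emph{frame} is a non-empty set of worlds, or points, with a binary relation $<$. A \emph{model} is a frame with a valuation, and an \emph{interpretation} maps labels to points. Rwffs have their ordinary first-order meaning, with quantifiers ranging over all points. The formula $\Box A$ is true at $a$ iff $A$ is true at every $b$ with $R_\Box(a,b)$.

A \emph{theory} $T$ is a set of closed rwffs. For a set $\Sigma$ of lwffs and rwffs, $\Sigma\models_T x:A$ denotes consequence over all models whose frame satisfies $T$ and all interpretations. We use three basic theories:
\begin{itemize}
\item $\Lin$ consists of irreflexivity, transitivity and the axiom $\mathit{conn}$: $\forall x.y.\ x<y\sqcup x=y\sqcup y<x$.
\item $\Suc$ is $\Lin$ together with $\forall x.\exists y.\ x\lhd y$.
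\item $\Tree$ consists of irreflexivity, transitivity and $\forall x.y.z.\,(x<z\sqcap y<z)\sqsupset(x<y\sqcup x=y\sqcup y<x)$.
\end{itemize}

\section{Labeled natural deduction with bounded depth}\label{sec:system}

The system $\nd(T)$ has the rules of Figure~\ref{fig:rules} for $\Box\in\{\g,\h\}$. Its axioms are $\forall x.\,x=x$ and the members of $T$. The system $\ndx(T)$ has, in addition, the operator $\x$ and its two rules. Thus $\nd(\Lin)$ is the system $\nd(\kl)$ of~\cite{VV}, and the systems given there for first and final points and for unbounded, dense and discrete time are of the form $\nd(T)$ with $T\supseteq\Lin$. Up to equivalence of axioms, $\ndx(\Suc)$ is their system $\nd(K_{\mathit{MTL}})$, with $\h$ retained.

\begin{figure}[t]\small
\[
\infer[\raa_\bot]{x:A}{\infer*{y:\bot}{[x:\non A]}}\qquad
\infer[{\supset}I]{x:A\supset B}{\infer*{x:B}{[x:A]}}\qquad
\infer[{\supset}E]{x:B}{x:A\supset B & x:A}\qquad
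\infer[\Box I]{x:\Box A}{\infer*{y:A}{[R_\Box(x,y)]}}\qquad
\infer[\Box E]{y:A}{x:\Box A & R_\Box(x,y)}
\]
\[
\infer[\raa_\emptyset]{\rho}{\infer*{\emptyset}{[\neg\rho]}}\qquad
\infer[{\sqsupset}I]{\rho\sqsupset\rho'}{\infer*{\rho'}{[\rho]}}\qquad
\infer[{\sqsupset}E]{\rho'}{\rho\sqsupset\rho' & \rho}\qquad
\infer[\forall I]{\forall x.\,\rho}{\rho}\qquad
\infer[\forall E]{\rho[y/x]}{\forall x.\,\rho}
\]
\[
\infer[\mon]{\varphi[y/x]}{\varphi & x=y}\qquad
\infer[\ufa]{\emptyset}{x:\bot}\qquad
\infer[\ufb]{x:\bot}{\emptyset}
\]
In $\Box I$, the label $y$ is not $x$ and is free in no assumption that remains open. In $\forall I$, the label $x$ is free in no open assumption, labeled or relational. In $\mon$, $\varphi$ is an lwff or an rwff.
\caption{The rules, after~\cite{VV}}\label{fig:rules}
\end{figure}

All these systems are sound. A \emph{proof} is a derivation without open assumptions, and $A$ is a \emph{theorem} if $x:A$ has a proof.

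\begin{definition}
The \emph{depth} of a derivation is the maximum, over its branches, of the number of applications of $\ufa$ on the branch.
\end{definition}

The rules that involve only rwffs are complete for first-order logic with equality. Hence equivalent theories yield the same derivable formulas at each depth.

\subsection{Completeness of depth one}

\begin{theorem}\label{th:linear}
Let $T\supseteq\Lin$ be any theory and $\Sigma$ any set of lwffs and rwffs, in the language without $\x$. If $\Sigma\models_T x:A$, then $x:A$ has a derivation from $\Sigma$ in $\nd(T)$ of depth at most $1$. For $T=\Lin$, depth $0$ does not suffice.
\end{theorem}

\begin{proof}[Proof (Sketch)]
If there is no such derivation, one round of each sub-system produces a frame of $T$ whose points carry mutually consistent sets of formulas. The points introduced by the relational sub-system may lack witnesses for their eventualities. We show that the order has infinitely many points wherever witnesses are missing, and we insert the witnesses in an elementary extension. See Section~\ref{app:complete}, and Section~\ref{app:normal} for the last claim.
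\end{proof}

As an example, take the discreteness formula $(\f\top\wedge A\wedge\h A)\supset\f\h A$, which is derived in~\cite{VV} with nested applications of $\ufa$. We must refute $t:\f\top$, $t:A$, $t:\h A$ and $t:\g\p\non A$. The direct argument obtains the immediate successor $s$ of $t$, then a point $r<s$ with $r:\non A$, and then compares $r$ with $t$. Both the first and the last step use $\ufa$.

To avoid this nesting, first derive the lemma $t:\g\p\p\non A$. This takes depth $1$: by $\mathit{conn}$, any $r$ with $r:\non A$ lies after $t$ and so satisfies $\p\non A$. With the lemma as an assumption, the successor $s$ yields $r'<r<s$ with $r':\non A$. Now $r'<t$ follows by relational reasoning alone, which contradicts $t:\h A$. Joining the two parts by ${\supset}I$ and ${\supset}E$ gives depth $1$, at the price of a detour.

\subsection{A semantics for bounded depth}

For lower bounds, we evaluate lwffs in one structure and rwffs in another.

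\begin{definition}
Let $M$ be any model and $N$ a frame of $T$. A \emph{link} is a finite relation $Z\subseteq M\times N$ such that, for all $(a,b),(a',b')\in Z$, $b=b'$ implies $a=a'$, and $R_\Box(b,b')$ implies $R_\Box(a,a')$ for each operator $\Box$ of the system. A \emph{$k$-strategy} is a sequence $P_0,\dots,P_k$ of sets of links such that every $Z\in P_j$ satisfies:
\begin{description}
\item[(forth)] if $(a,b)\in Z$ and $R_\Box(a,a')$, then some $Z'\supseteq Z$ in $P_j$ contains a pair $(a',b')$ with $R_\Box(b,b')$;
\item[(back)] if $j>0$ and $F\subseteq N$ is finite, then some $Z'\supseteq Z$ in $P_{j-1}$ has all of $F$ in its range.
\end{description}
\end{definition}

\begin{lemma}\label{lem:sound}
Let $P_0,\dots,P_k$ be a $k$-strategy and $(a,b)\in Z\in P_k$. If $x:A$ has a proof of depth at most $k$ in the system with axioms $T$, then $A$ is true at $a$ in $M$.
\end{lemma}

The proof is in Section~\ref{app:sound}. The lemma places no restriction on the formulas that occur in the proof of $x:A$.

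\section{Normal derivations}\label{sec:normal}

We now show that detours like the one above are unavoidable. Call a derivation \emph{weakly normal} if the conclusions of $\raa_\bot$, $\raa_\emptyset$ and $\mon$ are atomic, and no conclusion of an introduction is the major premise of an elimination. Here $x:\bot$ counts as atomic. Every derivation that is normal in the sense of~\cite{VV} is weakly normal. Define
\[
A_0\equiv\top,\qquad U_j\equiv\g(p_j\supset\g(p_j\supset\non A_j)),\qquad
A_{j+1}\equiv U_j\supset\big(\f(p_j\wedge q)\supset\non\f(p_j\wedge\non q)\big).
\]
The size of $A_n$ is $O(n)$. If $A_j$ is valid, then on a linear order $U_j$ says that at most one future point satisfies $p_j$. So every $A_n$ is valid on linear orders, and it has a proof of depth at most $1$ by Theorem~\ref{th:linear}.

\begin{theorem}\label{th:normal}
The least depth of a weakly normal proof of $x:A_n$ in $\nd(\Lin)$ is exactly $n$. In particular, every normal proof of $x:A_n$ has depth at least $n$.
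\end{theorem}

\begin{proof}[Proof (Sketch)]
If $A_{j+1}$ fails, there are two points that satisfy $p_j$. Once they have been compared, $A_j$ fails at the later one, and this creates two points that satisfy $p_{j-1}$. A weakly normal proof cannot anticipate these points, so each comparison costs one level. See Section~\ref{app:normal}.
\end{proof}

\section{The next operator}\label{sec:next}

A \emph{limit point} of a linear order is a point without an immediate predecessor. The following axiom, which is true in the natural numbers, says that limit points do not accumulate from below at any point:
\[
\mathit{iso}\ \equiv\ \forall x.y.\ x<y\sqsupset\exists z.\,\big(z<y\sqcap\forall u.\,((z<u\sqcap u<y)\sqsupset\exists v.\,v\lhd u)\big).
\]

\begin{theorem}\label{th:next}
(i) Let $T\supseteq\Suc$ be any theory. If $\Sigma\models_T x:A$, then $x:A$ has a derivation from $\Sigma$ in $\ndx(T)$ of depth at most $2$.

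(ii) For $T=\Suc\cup\{\mathit{iso}\}$, the following theorem of $\ndx(T)$ has no proof of depth at most $1$:
\[
B\ \equiv\ \non\big(\f\f(r\wedge\g\non r)\ \wedge\ \g\x\non q\ \wedge\ \g(\f r\supset\f(q\wedge\f r))\big).
\]
\end{theorem}

\begin{proof}
Part (i) is proved in Section~\ref{app:complete}. For (ii), suppose that $B$ is false at a point $a$ of a model of $T$. There are $a<a'<b$ such that $b$ is the last point satisfying $r$. By $\mathit{iso}$, there is $c$ with $a'\le c<b$ such that the interval $(c,b)$ contains no limit point. The third conjunct gives a point of $(c,b)$ that satisfies $q$. Its immediate predecessor lies after $a$, which contradicts $\g\x\non q$. So $B$ is valid over $T$, and it is a theorem by (i).

Now let $M$ have order type $\omega^2+\omega$. Let $q$ be true exactly at the first points of the copies of $\omega$ that make up $\omega^2$, and $r$ exactly at the first point of the final $\omega$. Then $B$ is false at the least point of $M$. Let
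\[
N=\omega^2+(\Z+\Z+\cdots)+\omega\,,
\]
with $\omega$ many copies of $\Z$. This is a frame of $T$.

An \emph{embedding} is a map $M\to N$ that preserves $<$ and commutes with the successor function. Every finite subset of the graph of an embedding is a link. Let $P_0$ consist of all these links. Let $P_1$ consist of the finite subsets of the embedding $e_0$ that is the identity on $\omega^2$ and on the final $\omega$. Condition (forth) is immediate.

For (back), take $Z\in P_1$ and a finite $F\subseteq N$. Choose $n$ such that the copies of $\omega$ with index below $n$ contain all points of $\omega^2$ that occur in $Z$ or $F$. Let $e$ agree with $e_0$ on these copies and on the final $\omega$. For each $i\ge0$, let $e$ map the copy with index $n+i$ onto a final segment of the $i$-th copy of $\Z$ that contains all points of $F$ in that copy. Then $e$ is an embedding that extends $Z$ and has $F$ in its range, so a finite part of it is the required link. Hence $P_0,P_1$ is a $1$-strategy, and Lemma~\ref{lem:sound} applies.
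\end{proof}

\section{Towards branching time}\label{sec:trees}

Branching time is named in~\cite{VV} as a direction for further work. Over trees, even one fixed axiom can require unbounded depth. Call $y$ a \emph{child} of $x$ if $x\lhd y$, and a \emph{leaf} if no point lies above it. The \emph{level} of a point is the number of points below it. Let the rwff $\mathit{mark}(x)$ say that $x$ has two distinct children that are leaves, and let $\mathit{win}(x)\equiv\exists y.\,(x\lhd y\sqcap\mathit{mark}(y))$. Our axiom is
\[
\kappa\ \equiv\ \forall x.\,\big((\neg\exists u.\,u<x)\sqsupset\mathit{win}(x)\big)\ \sqcap\
\forall x.y.\,\big((\mathit{mark}(x)\sqcap x\lhd y\sqcap\exists u.\,y<u)\sqsupset\mathit{win}(y)\big).
\]
Consider the game in which two players start at the root and alternately move to a child that is not a leaf. By $\kappa$, the first player can always move to a marked point. The next formulas, which contain no variables, say that he can make $k+1$ moves unless his opponent gets stuck first. Put $D_i\equiv\f\top\wedge\h^{i+1}\bot$, $\langle i\rangle A\equiv\f(D_i\wedge A)$ and $[i]A\equiv\g(D_i\supset A)$, and let
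\[
C_k\ \equiv\ \h\bot\supset\langle1\rangle[2]\langle3\rangle\cdots[2k]\langle2k+1\rangle\top\,.
\]

\begin{theorem}\label{th:trees}
For every $k\ge0$, the least depth of a proof of $x:C_k$ in $\nd(\Tree\cup\{\kappa\})$ is exactly $k+1$.
\end{theorem}

\begin{proof}[Proof (Sketch)]
The moves of the first player come from the relational sub-system, and those of his opponent from the labeled one. This gives a proof of depth $k+1$. For the lower bound, we build a $k$-strategy between a tree on which the first player loses and a frame of $\kappa$. Its links hide the marks by merging leaves. See Section~\ref{app:trees}.
\end{proof}

Modus ponens, necessitation and substitution do not increase the depth of proofs. The theorems of depth at most $0,1,2,\dots$ of this one system therefore form a strictly increasing chain of tense logics.

\section{Conclusions}\label{sec:conclusions}

On linear time, the systems of~\cite{VV} can be brought to within one level of separation, or two in the presence of $\x$, independently of the relational axioms. Neither bound can be lowered. No constant bound is possible for normal derivations, or over trees.

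The closest earlier work is that of Basin, Matthews and Vigan\`o~\cite{BMV,Vig}, who compare local, global and universal falsum and identify the conflict between separation and completeness. Our results refine that comparison, and Theorem~\ref{th:linear} strengthens the completeness results of~\cite{VV} for lwffs. The systems of Simpson~\cite{Sim} and Negri~\cite{Neg} turn geometric axioms into rules that act directly on labeled conclusions or sequents, so that the two kinds of reasoning are interleaved by design. More recent work on the shape of labeled tense proofs~\cite{CLRT,Lyon} concerns path axioms and primitive axioms and their relation to display calculi. Wolter~\cite{Wol} analyzes the linear tense logics, and Hodkinson~\cite{Hod} axiomatizes the modal logics of elementary classes; neither studies the structure of labeled derivations.

Our proofs adapt several classical tools. The alternating chains of Section~\ref{app:complete} are modeled on Keisler's sandwiches~\cite{CK}. The decomposition of a linear model into clusters goes back to Segerberg~\cite{Seg}, and the use of saturated structures in modal logic to Fine~\cite{Fine}. Strategies are an asymmetric form of back-and-forth systems. The trees of Section~\ref{app:trees} are of the kind used to separate levels of quantifier alternation~\cite{CH}, and the analysis of assumptions in Section~\ref{app:normal} follows Prawitz~\cite{Pra}.

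We leave two questions open. Is the required depth bounded, uniformly in the axioms, over partial orders of a fixed finite width? And is it so bounded over linear time for each finite set of operators with first-order definable accessibility relations?

\appendix
\section{Proofs}

\subsection{Soundness for bounded depth}\label{app:sound}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
Let $\mu$ and $\nu$ be interpretations with finite range in $M$ and $N$, respectively. Say that an lwff \emph{holds} if it is true in $M$ under $\mu$, and that an rwff holds if it is true in $N$ under $\nu$. Let $\pi$ be a derivation of depth at most $j\le k$ whose open assumptions hold, and let $Z\in P_j$. We show by induction on $\pi$, for all $j,Z,\mu,\nu$, that the conclusion of $\pi$ holds in each of two situations:
\begin{enumerate}[(a)]
\item it is an lwff, and $(\mu y,\nu y)\in Z$ for every label $y$;
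\item it is an rwff, and $(\mu y,\nu y)\in Z$ for every label $y$ of an open labeled assumption.
\end{enumerate}
Assumptions, axioms, the implication rules, the two rules $\raa$, $\forall E$ and $\ufb$ are immediate. For $\Box E$, and for $\mon$ on an lwff, the minor premise holds in $N$ by (b). Since $Z$ is a link, the same relation holds in $M$. For $\mon$ on an rwff, only $N$ is involved.

For $\Box I$ with conclusion $x:\Box A$ and eigenvariable $y$, let $R_\Box(\mu x,a')$. Take $Z'$ and $b'$ from (forth), and redefine $\mu y=a'$ and $\nu y=b'$. The open assumptions of the premise hold, so $A$ is true at $a'$ by (a).

For $\forall I$, the eigenvariable is free in no open assumption. We may thus change its $\nu$-value arbitrarily and remain in situation (b).

For $\ufa$ we have $j>0$. By (back), some $Z'\supseteq Z$ in $P_{j-1}$ covers the range of $\nu$. Redefine $\mu$ on the labels that occur in no open labeled assumption so that $(\mu y,\nu y)\in Z'$ for all $y$. The premise has a derivation of depth at most $j-1$, so it holds by (a). This is impossible, so the case does not arise.

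The lemma is situation (a) with $\mu$ constantly $a$ and $\nu$ constantly $b$.
\end{proof}

\subsection{Completeness for bounded depth}\label{app:complete}

\subsubsection{Refutations and chains}

A set $\Sigma$ is \emph{$k$-refutable} if some $x:\bot$ has a derivation of depth at most $k$ from it, and \emph{$k$-consistent} otherwise. By $\raa_\bot$, the choice of $x$ does not matter. We say that $\Sigma$ \emph{entails} an rwff if the rwff is a first-order consequence of $T$ and the rwffs in $\Sigma$. It is then derivable from $\Sigma$ with depth $0$. We rename eigenvariables and add new labels whenever necessary.

\begin{lemma}\label{lem:refute}
\begin{enumerate}[(i)]
\item If $\Sigma\cup\{x:A\}$ and $\Sigma\cup\{x:\non A\}$ are $k$-refutable, then so is $\Sigma$.
\item Let $x:\non\Box A\in\Sigma$, and let $y$ be new. If $\Sigma\cup\{R_\Box(x,y),\,y:\non A\}$ is $k$-refutable, then so is $\Sigma$.
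\item Let $\Sigma$ entail $(\exists\bar y.\,\rho_1)\sqcup\dots\sqcup(\exists\bar y.\,\rho_m)$, where the labels $\bar y$ are new. If every $\Sigma\cup\{\rho_i\}$ is $k$-refutable, then $\Sigma$ is $(k+1)$-refutable.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Derive $x:\non A$ by ${\supset}I$ and $x:A$ by $\raa_\bot$, and apply ${\supset}E$. (ii) Derive $y:A$ by $\raa_\bot$, and apply $\Box I$ and ${\supset}E$. (iii) By $\ufa$, ${\sqsupset}I$ and $\forall I$, each $\forall\bar y.\,\neg\rho_i$ is derivable with depth at most $k+1$. Relational reasoning leads from these to $\emptyset$, and $\ufb$ concludes.
\end{proof}

Call $\Sigma$ \emph{full} if it contains $x:A$ or $x:\non A$ for each of its labels $x$ and each formula $A$, and if with each $x:\non\Box A$ it contains $R_\Box(x,y)$ and $y:\non A$ for some $y$. By (i), (ii) and the usual enumeration, every countable $k$-consistent set extends to a countable full $k$-consistent set.

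\begin{lemma}\label{lem:diagram}
Let $\Sigma$ be countable and $(k+1)$-consistent. There are a countable frame $N$ of $T$ and a map $\lambda$ from a countable set of labels, including those of $\Sigma$, onto $N$ with the following property. The set $\Delta$ of all rwffs in these labels that are true under $\lambda$ contains the rwffs of $\Sigma$, and $\Sigma\cup\Delta$ is $k$-consistent.
\end{lemma}

\begin{proof}
Let $\Theta$ consist of all $\forall\bar y.\,\neg\rho$ such that $\Sigma\cup\{\rho\}$ is $k$-refutable, where $\bar y$ lists the free labels of $\rho$ that are not labels of $\Sigma$. By Lemma~\ref{lem:refute}(iii) and compactness, $T$, $\Theta$ and the rwffs of $\Sigma$ are jointly satisfiable in a countable frame $N$. Name all points of $N$ by new labels. If $\Sigma\cup\Delta$ were $k$-refutable, then so would be $\Sigma\cup\{\rho\}$ for a conjunction $\rho$ of members of $\Delta$. But $\rho$ is true in $N$, which contradicts $\Theta$.
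\end{proof}

Now let $T\supseteq\Lin$ and $k\ge1$, and let $\Sigma$ be a finite $k$-consistent set that contains an lwff. Extend it to a full $k$-consistent set $\Sigma_0$. For $j=1,\dots,k$, apply Lemma~\ref{lem:diagram} to $\Sigma_{j-1}$ to obtain $N_j$, $\lambda_j$ and $\Delta_j$. Then extend $\Sigma_{j-1}\cup\Delta_j$ to a full $(k-j)$-consistent set $\Sigma_j$.

As $\Delta_j$ is true in $N_{j+1}$, we may regard $N_j$ as an elementary substructure of $N_{j+1}$. For $j<k$, let $W_j$ be the set of points named by labels of $\Sigma_j$. This gives the \emph{chain}
\[
W_0\subseteq N_1\subseteq W_1\subseteq\dots\subseteq W_{k-1}\subseteq N_k\,.
\]
For a label $x$ of $\Sigma_k$, put $h(x)=\{A\mid x:A\in\Sigma_k\}$. This set contains every $A$ such that $x:A$ is derivable from $\Sigma_k$ with depth $0$, and it respects the truth tables of $\bot$ and $\supset$. By $\mon$, all names of a point $a\in N_k$ have the same set, which we denote by $h(a)$.

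Let $\Phi$ be the finite set of subformulas of the formulas in the lwffs of $\Sigma$. The \emph{type} of a label or point $x$ is $\tau(x)=h(x)\cap\Phi$. Write $s\sqsubseteq t$ if $\g B\in s$ implies $B,\g B\in t$, and $\h B\in t$ implies $B,\h B\in s$. This relation is transitive.

\begin{lemma}\label{lem:chain}
\begin{enumerate}[(i)]
\item For points $a,b$ of $N_k$, if $\Box A\in h(a)$ and $R_\Box(a,b)$, then $A\in h(b)$.
\item If $a\in W_j$ and $\Box A\notin h(a)$, then $R_\Box(a,b)$ and $A\notin h(b)$ for some $b\in W_j$.
\item For labels $x,y$ of $\Sigma_k$, if $\Sigma_k$ entails $x<y$, then $\tau(x)\sqsubseteq\tau(y)$.
\item If $A\in h(a)$ for some $a\in N_k$, then $A\in h(w)$ for some $w\in W_0$. In particular, $W_0$ and $N_k$ realize the same types.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (i) follows from $\Box E$, and (ii) from the fullness of $\Sigma_j$. Item (iii) follows from $\Box E$, $\Box I$ and transitivity. For (iv), pick $w_0\in W_0$. If $w_0<a$, then $\g\non A\notin h(w_0)$ by (i), and (ii) supplies $w$. The case $a<w_0$ is symmetric, and the case $a=w_0$ is trivial. Finally, each type is described by a single formula.
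\end{proof}

\subsubsection{Inserting the missing witnesses}

When $\x$ is present, we assume $T\supseteq\Suc$ and write $a^+$ for the immediate successor of $a$. We write $s\to t$ if, for all $\x B\in\Phi$, we have $\x B\in s$ iff $B\in t$.

A \emph{premodel} is a linear order $N$ with a type $\tau(a)\subseteq\Phi$ for each point, such that the types respect $\bot$ and $\supset$, and $a<b$ implies $\tau(a)\sqsubseteq\tau(b)$. If $\x$ is present, we also require $\tau(a)\to\tau(a^+)$. Each $(N_j,\tau)$ in the chain is a premodel. For the last requirement, use Lemma~\ref{lem:chain}(i) in one direction. In the other, if $\x B\notin h(a)$, then $\Sigma_k$ has a witness label for this, and it entails that this label equals a name of $a^+$.

Call realized types $s,t$ equivalent if $s=t$ or $s\sqsubseteq t\sqsubseteq s$. A \emph{piece} is the set of points whose types lie in one equivalence class. The pieces are convex, and there are finitely many of them. We have $s\sqsubseteq t$ whenever $s$ is a type of an earlier piece than $t$, and also whenever $s$ and $t$ are types of the same piece and this piece has more than one point.

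A \emph{future demand} of a piece $C$ is a formula $\g B\in\Phi$ that is missing from the types of $C$, although $B$ belongs to all types of all later pieces. The \emph{intervals} of this demand are the open intervals $(a,b)$ with $a\in C$, and $b$ above $C$ or $b=\infty$. \emph{Past demands} $\h B$ and their intervals are defined symmetrically.

If $\x$ is present, a \emph{block} is a maximal set of points at finite distance from one another. It has order type $\Z$, or it starts with a limit point and has order type $\omega$. A \emph{$\Z$-run} or \emph{$\omega$-run} of $C$ is a sequence $(t_i)$ of types of $C$ with that index set such that $t_i\to t_{i+1}$. An infinite piece has runs of both kinds, since it contains arbitrarily many consecutive points, among which a type repeats. If $\x$ is absent, a block is a single point and a run of $C$ is a single type of $C$.

\begin{lemma}\label{lem:repair}
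Let $(N,\tau)$ be a countable premodel in which every demand $\g B$ or $\h B$ of every piece $C$ satisfies:
\begin{description}
\item[(R1)] $C$ and all intervals of the demand are infinite.
\item[(R2)] If $\x$ is present, some run of $C$ contains a type without $B$. If no $\Z$-run does, in which case we call the demand \emph{anchored}, then each of its intervals contains infinitely many limit points.
\end{description}
Then for every finite $E\subseteq N$ there is a model on an elementary extension of $N$ in which, for all $a\in E$ and $A\in\Phi$, $A$ is true at $a$ iff $A\in\tau(a)$.
\end{lemma}

\begin{proof}
Enlarge $E$ so that it realizes every type of $N$. Regard the types as unary predicates, and let $(N^*,\tau)$ be an $\aleph_1$-saturated elementary extension of $(N,\tau)$. Thus every finitely satisfiable set of first-order conditions with countably many variables and parameters is satisfiable in $N^*$~\cite{CK}. The extension is a premodel with the same types and the same sequence of pieces, and it satisfies (R1) and (R2).

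\emph{Step 1: moving the borders.} We arrange the following property, together with its mirror image for past demands:
\begin{quote}
($*$) A piece with a future demand meets no last block. If the demand is anchored, the limit points are cofinal in the piece.
\end{quote}
Let $C<D$ be consecutive infinite pieces such that $C$ has a future demand or $D$ has a past demand. Let $\Lambda$ be the set of limit points if one of these demands is anchored, and the set of all points otherwise. Let $J$ be the set of points of $N^*$ above $C\cap N$ and below $D\cap N$. It is a union of blocks, because a block that meets $N$ lies in $N$.

Every interval from $C\cap N$ to $D\cap N$ contains infinitely many points of $\Lambda$. By saturation, there are $c_1<c_2<\cdots$ in $J\cap\Lambda$ with infinitely many points between any two. Assign the points of $J$ that lie below some $c_i$ to $C$, and the other points of $J$ to $D$. No block is split, and ($*$) holds for $C$. Next let $d$ be in the new $D$. The conditions that $u\in\Lambda$, that $u$ lies above all $c_i$, and that $u$ lies infinitely far below $d$ are finitely satisfied by the $c_i$. So they are satisfiable, which gives the mirror image of ($*$) for $D$.

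We do this at all such borders. In the remaining cases, a piece $C$ with a future demand is either the last piece or is followed by a finite piece. Let $b$ be $\infty$ or the first point of that piece, respectively. For every $a\in C$, the interval $(a,b)$ lies in $C$. Hence ($*$) follows from (R1), (R2) and saturation. Past demands are treated in the same way.

If $\x$ is present, saturation also gives a $\Z$-block between any two distinct blocks. Indeed, the conditions for lying in such a block are finitely satisfied by the successors of a point of the lower block.

\emph{Step 2: changing the types.} First give each block of each set $J$ an arbitrary run of the piece to which it now belongs.

Next let $C$ have future demands. Consider the blocks that meet $C$ and lie above all points of $E\cap C$. By ($*$), they are contained in $C$ and cofinal in it. If $\x$ is present, the $\Z$-blocks among them are cofinal, and so are the $\omega$-blocks if some future demand is anchored. A linear order without a last element has any finite number of disjoint cofinal subsets. We can therefore give the future demands of $C$ pairwise disjoint cofinal families of these blocks. When $\x$ is present, we use $\omega$-blocks for the anchored demands and $\Z$-blocks for the others. On each block in the family of $\g B$, put a run of $C$ that contains a type without $B$.

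Treat the past demands symmetrically, below $E\cap C$. Let $\tau'$ be the resulting assignment of types. It agrees with $\tau$ on $E$.

\emph{Step 3: truth.} Every point carries a type of its piece, only infinite pieces have changed, and every block carries its old types or a run. Hence $(N^*,\tau')$ is a premodel. Make $p$ true at $a$ iff $p\in\tau'(a)$. We show by induction on $A\in\Phi$ that $A$ is true at $a$ iff $A\in\tau'(a)$.

Up to symmetry, the only case that does not follow from the definition of a premodel is $\g B\notin\tau'(a)$. If $\g B$ is a demand of the piece of $a$, Step 2 provides $b>a$ with $B\notin\tau'(b)$. Otherwise a later piece has a type without $B$, and this type is realized in $E$.
\end{proof}

\subsubsection{The two upper bounds}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{th:linear} and~\ref{th:next}]
Let $k=1$ if $\x$ is absent and $k=2$ if it is present. By first-order compactness and $\raa_\bot$, it suffices to show that a finite $k$-consistent set $\Sigma$ containing an lwff is satisfiable over a frame of $T$.

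Build the chain for $\Sigma$. We verify the hypotheses of Lemma~\ref{lem:repair} for $(N_1,\tau)$. Applying that lemma to the set $E$ of points named in $\Sigma$ then finishes the proof, since elementary extensions preserve $T$ and the rwffs of $\Sigma$. By Lemma~\ref{lem:chain}(iv), $N_1$ and $N_k$ have the same types, and thus corresponding pieces with the same demands and runs.

Let $\g B$ be a future demand of $C$. By Lemma~\ref{lem:chain}(ii), every $a\in C\cap W_j$ has a later point in $W_j$ whose type lacks $B$. By the definition of a demand, this point is in $C$. Iterating, we obtain:
\begin{quote}
($**$) Above each $a\in C\cap W_j$ there is an infinite ascending sequence in $C\cap W_j$ of points whose types lack $B$.
\end{quote}
The mirror image holds for past demands. Since $C$ meets $W_0$, the set $C\cap N_1$ is infinite.

\emph{The case $k=1$.} By symmetry we consider only future demands. Let $\gamma$ be a Boolean combination of members of $\Phi$ which says that the current type is a type of $C$. By ($**$) and Lemma~\ref{lem:chain}(i), $\f\f\gamma\in h(w)$ for all $w\in C\cap W_0$. Lemma~\ref{lem:chain}(iv), applied to $\gamma\wedge\non\f\f\gamma$, shows that $\f\f\gamma\in h(a)$ for \emph{all} $a\in C$.

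Suppose that an interval of the demand is finite. Then $C$ has a last point $a$, which is the last point of $N_1$ or has an immediate successor $b$. Let $x$ name $a$. As $\Sigma_1$ is full, it contains $x<y$, $y<z$ and $z:\gamma$ for some $y,z$. If $a$ is the last point of $N_1$, then $x<y$ contradicts $\Delta_1$, and $\Sigma_1$ is $0$-refutable by $\ufb$. Otherwise, $\Sigma_1$ entails $x'<z$, where $x'$ names $b$. Since $\tau(z)$ is a type of the infinite piece $C$, Lemma~\ref{lem:chain}(iii) gives
\[
\tau(a)\sqsubseteq\tau(b)\sqsubseteq\tau(z)\sqsubseteq\tau(a)\,.
\]
So $b\in C$, which is again a contradiction. This proves (R1).

\emph{The case $k=2$.} Take a demand $\g B$ or $\h B$ of $C$ and one of its intervals in $N_1$. Let $I$ be the interval of $N_2$ with the same endpoints. Since $N_1\subseteq W_1$, ($**$) gives an infinite monotone sequence $S$ in $C\cap I$ whose types lack $B$. So $I$ is infinite.

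Let $m$ be the number of types of $C$. All but finitely many $b\in S$ have at least $m$ members of $S$ on either side; consider such a $b$. Its first $m$ successors lie in $C$. A type repeats among $b$ and these points, so some $\omega$-run of $C$ starts with $\tau(b)$. If $b$ has $m$ consecutive immediate predecessors, they also lie in $C$, a type repeats on that side too, and we obtain a $\Z$-run through $\tau(b)$. Hence, if the demand is anchored, every such $b$ lies fewer than $m$ steps after a limit point, and this limit point is in $I$. Then $I$ contains infinitely many limit points.

As $N_1$ is an elementary substructure of $N_2$, the same statements hold for the interval in $N_1$. This proves (R1) and (R2).
\end{proof}

\subsection{Normal derivations}\label{app:normal}

Call a formula \emph{stable} if it is propositional (free of temporal operators) or is one of $U_j$, $\f(p_j\wedge q)$ and $\f(p_j\wedge\non q)$. An lwff is stable if its formula is.

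\begin{lemma}\label{lem:stable}
All labeled assumptions in a weakly normal proof of $x:A_n$ are stable.
\end{lemma}

\begin{proof}
Let $\mathit{Pos}$ and $\mathit{Neg}$ both contain all propositional formulas. In addition, for all $j$ and $\ell\in\{q,\non q\}$, let them contain:
\begin{align*}
\mathit{Pos}:\quad & A_j,\quad \f(p_j\wedge q)\supset\non\f(p_j\wedge\non q),\quad \non\f(p_j\wedge\non q),\quad \g\non(p_j\wedge\ell);\\
\mathit{Neg}:\quad & U_j,\quad p_j\supset\g(p_j\supset\non A_j),\quad \g(p_j\supset\non A_j),\quad p_j\supset\non A_j,\quad \non A_j,\quad \f(p_j\wedge\ell).
\end{align*}
If $\g B$ or $A\supset B$ is in one of the sets, then $B$ is in the same set. Antecedents of implications in $\mathit{Neg}$ are in $\mathit{Pos}$. Antecedents of implications in $\mathit{Pos}$ are stable, and stable formulas are in $\mathit{Neg}$.

Consider a weakly normal derivation whose open labeled assumptions are stable and whose conclusion is an rwff or has its formula in $\mathit{Pos}$. We show by induction that all its labeled assumptions are stable. If the last rule is not a labeled elimination, the induction hypothesis applies to its premises; note that $\raa_\bot$ discharges only negated atoms.

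Otherwise, follow the major premises upwards through the eliminations. These premises are not atomic, so by weak normality the path ends in an assumption. This assumption is open, hence stable. All formulas on the path are therefore in $\mathit{Neg}$. So each minor premise along the path is an rwff or has its formula in $\mathit{Pos}$, and the induction hypothesis applies to its derivation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:normal}]
\emph{Lower bound.} Let $0\le i<n$. An \emph{$i$-valuation} is a valuation $V$ on $\Q$ such that:
\begin{itemize}
\item for $j<i$, the variable $p_j$ is false everywhere;
\item for $i\le j<n$, it is true at exactly two points, exactly one of which satisfies $q$;
\item for $i<j<n$, both $p_j$-points lie below both $p_{j-1}$-points.
\end{itemize}
Let $\sigma$ be the transposition of the two $p_i$-points. Put $a\prec b$ iff $a<b$ and $\sigma a<\sigma b$, and let $M_V=(\Q,\prec,V)$.

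Every $U_j$ with $j<n$ is true everywhere in $M_V$. For $j\le i$, this is because no two $p_j$-points are related by $\prec$. For $j>i$, each $p_j$-point satisfies $U_{j-1}$ by induction and precedes both $p_{j-1}$-points, so it falsifies $A_j$. We take $p_j$ to be false everywhere for $j\ge n$, so that the remaining $U_j$ are true as well.

Let $\lambda$ be an interpretation in $\Q$ with finite range. Say that an lwff \emph{holds} if it is true in $M_V$ under $\lambda$. Say that an rwff holds if it is true in $(\Q,<)$ under both $\lambda$ and $\sigma\lambda$. Let $\pi$ be a derivation of depth at most $i$ in which every labeled assumption that is open at an application of $\ufa$ is stable. We prove the following by induction on $\pi$, for all $i$, $V$ and $\lambda$.
\begin{enumerate}[(a)]
\item If the conclusion is an lwff and the open assumptions hold, then the conclusion holds.
\item If the conclusion is an rwff, and the open assumptions other than those of the form $y:U_j$ are true in the linear model $(\Q,<,V)$ under $\lambda$, then so is the conclusion.
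\end{enumerate}

For (a), first consider a relational premise of the last rule. Its open labeled assumptions are open at an application of $\ufa$, hence stable. Stable formulas other than the $U_j$ are preserved by maps that preserve the order and the valuation. The identity is such a map from $M_V$ to $(\Q,<,V)$, and $\sigma$ is such a map from $M_V$ to $(\Q,<,V\circ\sigma)$. Moreover, $V\circ\sigma$ is an $i$-valuation. So (b), applied to $(V,\lambda)$ and to $(V\circ\sigma,\sigma\lambda)$, shows that the premise holds. Now $x<y$ holds iff $\lambda x\prec\lambda y$, $x=y$ holds iff $\lambda x=\lambda y$, and $\emptyset$ never holds. Hence the usual soundness argument in $M_V$ applies to every rule with a labeled conclusion.

For (b), the relational rules and the axioms are sound in $(\Q,<)$. Suppose that the last rule is $\ufa$, so that $i>0$. Choose two points above the range of $\lambda$ and above the $p_i$-points. Make $p_{i-1}$ true at both and $q$ true at exactly one of them. This gives an $(i-1)$-valuation $V'$. Its transposition fixes the range of $\lambda$ and all $p_j$-points with $j\ge i$. Since the $U_j$ are true everywhere in $M_{V'}$, all open assumptions hold for $V'$. By (a) for $i-1$, the premise $y:\bot$ holds, which is impossible. This completes the induction.

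Take an $(n-1)$-valuation and let $\lambda x$ lie below both $p_{n-1}$-points. Then $x:A_n$ does not hold. By (a) and Lemma~\ref{lem:stable}, it has no weakly normal proof of depth at most $n-1$.

A derivation of depth $0$ satisfies the hypothesis on $\pi$ vacuously. So $x:A_1$ has no proof of depth $0$ at all, which is the last claim of Theorem~\ref{th:linear}.

\emph{Upper bound.} The formula $A_0$ is proved by ${\supset}I$. Suppose that $A_j$ has a weakly normal proof of depth $j$. The proof of $x:A_{j+1}$ ends with three applications of ${\supset}I$. Use each of the two assumptions that begin with $\f$ as the major premise of ${\supset}E$, and obtain the minor premise by ${\supset}I$ and $\g I$. It remains to derive a labeled falsum from
\[
x:U_j,\qquad x<y,\qquad y:p_j\wedge q,\qquad x<z,\qquad z:p_j\wedge\non q\,.
\]
The atoms $y:p_j$, $y:q$ and $z:p_j$ follow by $\raa_\bot$. Under the assumption $y<z$, eliminations from $x:U_j$ give $z:\non A_j$, which contradicts the proof of $z:A_j$. So $\ufa$ and ${\sqsupset}I$ yield $\neg(y<z)$ with depth $j+1$. Under the assumption $y=z$, $\mon$ gives $z:q$, which contradicts $z:p_j\wedge\non q$. This yields $\neg(y=z)$ with depth $1$.

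With these two minor premises, eliminations from $\mathit{conn}$ give $z<y$. Eliminations from $x:U_j$ then give $y:\non A_j$, which contradicts the proof of $y:A_j$. The resulting proof is weakly normal and has depth $j+1$.
\end{proof}

\subsection{Branching time}\label{app:trees}

\begin{proof}[Proof of Theorem~\ref{th:trees}]
In a frame of $\Tree$, the formula $D_i$ is true exactly at the points of level at most $i$ that are not leaves. For $0\le j\le k$, put $E_j\equiv\langle2j+1\rangle E_j'$, where $E_k'\equiv\top$ and $E_j'\equiv[2j+2]E_{j+1}$ for $j<k$. Then $C_k$ is $\h\bot\supset E_0$.

\emph{Upper bound.} Let a finite set $\Sigma$ contain $x:\non E_j$ and $x:\h^{2j+1}\bot$, and let it entail
\begin{quote}
if $x$ has level at most $2j$, then it has level exactly $2j$ and $\mathit{win}(x)$.
\end{quote}
We show by downward induction on $j$ that $\Sigma$ is $(k-j+1)$-refutable. For $j=0$ the entailment follows from $\kappa$, so this gives a proof of $x:C_k$ of depth at most $k+1$.

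The set $\Sigma$ entails that there are points as in one of the following two cases. By Lemma~\ref{lem:refute}(iii), it suffices to refute each case with depth at most $k-j$.
\begin{enumerate}[(1)]
\item $u_{2j+1}<\dots<u_1<x$. This is refuted by applications of $\h E$.
\item $x<y<t$, where $\mathit{mark}(y)$ holds and $y$ has level $2j+1$.
\end{enumerate}
In case (2), $y:\f\top$ follows from $y<t$. Also $y:\h^{2j+2}\bot$ follows by $\ufb$ and $2j+2$ applications of $\h I$, because the assumptions discharged by these contradict the level of $y$. So $y:D_{2j+1}$, and with it $y:\non E_j'$, is derivable with depth $0$. For $j=k$ this is a contradiction.

For $j<k$, Lemma~\ref{lem:refute}(i) and (ii) allow us to add $y<z$, $z<t'$, $z:\h^{2j+3}\bot$ and $z:\non E_{j+1}$, with $z$ and $t'$ new. If $z$ has level at most $2j+2$, then it has exactly that level and is a child of $y$, so $\mathit{win}(z)$ holds by $\kappa$. The induction hypothesis now gives a refutation of depth at most $k-j$.

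\emph{Lower bound.} We define two trees $M^\circ$ and $N^\circ$, each of whose nodes has a \emph{status}, winning or losing. The root of $M^\circ$ is losing and the root of $N^\circ$ is winning. Every node of level less than $2k$ has countably infinitely many winning children. Every winning node has countably infinitely many losing children. There are no other nodes, so winning nodes have level at most $2k$.

Obtain $M$ from $M^\circ$ by attaching one new leaf to every node. Obtain $N$ from $N^\circ$ by attaching one new leaf to every winning node and two new leaves to every losing node. In both, $<$ is the proper ancestor relation. The valuation of $M$ is irrelevant.

The marked points of $N$ are exactly its losing nodes, so $N$ satisfies $\Tree$ and $\kappa$. In $M$, the formula $E_j$ is false at every losing node of level $2j$. For $j=k$, the only child of such a node is a leaf. For $j<k$, each of its other children is winning and thus has a losing child, at which $E_{j+1}$ is false. So $C_k$ is false at the root of $M$. By Lemma~\ref{lem:sound}, it remains to find a $k$-strategy that links the two roots.

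A \emph{match} is an isomorphism $f$ between finite, non-empty, downward closed subtrees of $M^\circ$ and $N^\circ$. A \emph{defect} of $f$ is a node $a$ whose status differs from that of $f(a)$. The match is \emph{$j$-good} if every defect has level at most $2(k-j)$, and is losing if its level is even and winning if its level is odd. The match that consists of the two roots is $k$-good.

We extend matches one child at a time. We answer with an unused child of the same status if there is one, and with an unused winning child otherwise. The second alternative is needed only for a losing child whose parent is winning and is matched with a losing node. Let $f$ be $j$-good.
\begin{itemize}
\item Suppose that we add a child of $a$ in $M^\circ$ and the second alternative is needed. Then $a$ is a winning defect, so its level is odd and less than $2(k-j)$. Hence $f(a)$ has winning children. The new defect is losing and has even level at most $2(k-j)$. Thus $f$ extends to a $j$-good match whose domain contains any given node.
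\item Suppose that $j>0$, that we add a child of $f(a)$ in $N^\circ$, and that the second alternative is needed. Then $a$ is a losing defect, so its level is even and at most $2(k-j)<2k$. Hence $a$ has winning children. The new defect is winning and has odd level at most $2(k-j)+1$. Winning defects cause no further defects during extensions on this side. Thus $f$ extends to a $(j-1)$-good match whose range contains any given finite set of nodes.
\end{itemize}

Let $Z_f$ consist of the pairs $(a,f(a))$ and of all pairs formed by the new leaf at $a$ and a new leaf at $f(a)$. The converse of $Z_f$ is a function, and $Z_f$ preserves $<$ in both directions. In particular, $Z_f$ is a link. Put $P_j=\{Z_f\mid f\text{ is $j$-good}\}$. A new leaf is covered by $Z_f$ as soon as its parent is. So the first item above gives (forth), and the second gives (back).
\end{proof}

\end{document}
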